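# A short proof of the asymptotic existence bounds for additive group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsequential search for $t$ defective factors among $n$ is considered in the additive model, with $s$ factors in each test. The method of random design gives upper bounds $N^*$ and $N_\gamma$ for the length of the shortest designs that identify, respectively, all defective sets and all but a fixed fraction $\gamma$ of them. Zhigljavsky and Zabalkanskaya found the asymptotic form of these bounds for $t=o(\log n)$, starting from explicit expressions for the Rényi coefficients. We give a short proof of their theorem which uses neither those expressions nor the Stirling formula. Its main step compares a biased coin with a fair one by Jensen's inequality. The proof requires only $\log t=o(\log n)$ and $s/n\to\lambda\in(0,1)$, with $\lambda=\frac12$ in the formula for $N_\gamma$.

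**Key words:** Group testing, additive model, random design, existence theorems, Rényi coefficients.

**AMS classification:** 62K99, 05D40, 60C05.

## 1 Introduction

In group testing, a few of $n$ given factors are defective, and one tries to find them by examining groups of factors. The version studied here is specified as follows:

(i) exactly $t$ factors are defective;

(ii) every test group consists of $s$ factors, and all groups are chosen in advance;

(iii) a test reports how many defective factors the group contains (the additive model).

The subject goes back to Dorfman [1] and is surveyed in [2, 3]. Rényi [4] proved the existence of short designs by drawing the tests at random, and O'Geran, Wynn and Zhigljavsky [5] developed this method for general search problems. Zhigljavsky and Zabalkanskaya [6] applied it to (i)–(iii); for further models and asymptotic expansions see [7].

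The method gives a bound $N^*$ for identifying every defective set, and a bound $N_\gamma$ for identifying all but a fraction $\gamma$ of them. Theorem 5.1 of [6] states that, if $2\le t=o(\log n)$, $s/n\to\lambda\in(0,1)$ and $\gamma\in(0,1)$ is fixed, then

$$
N^*\sim\frac{(t+1)\log n}{-\log(\lambda^2+(1-\lambda)^2)},\qquad\text{and, for } s=\lceil n/2\rceil,\qquad N_\gamma\sim\frac{t\log n}{2t-\log (2t)!+2\log t!}.
$$

Here and below $\log$ is to base 2. The derivation in [6] introduces balanced test fields, expresses the Rényi coefficients as double sums, applies the Stirling formula, and then argues that one term of the resulting bound makes all the others negligible. This last step is written out for $N^*$ with $\lambda=\frac12$ and one competing term.

In the present work the sum is simply replaced by its largest term, so no term has to be shown negligible. Each term is governed by the probability of a tie between two series of coin tosses. A pair of biased coins can be simulated by a pair of fair coins that is sometimes left untossed, and one application of Jensen's inequality then settles all terms and all $\lambda$ together. The same argument works whenever $\log t=o(\log n)$, and it allows any $s$ with $s/n\to\frac12$ in the formula for $N_\gamma$.

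Several ingredients are known. The grouping of pairs of defective sets by their overlap, and the identity of the leading terms, are taken from [6]. Tie probabilities for fair coins are standard in random coding for the adder channel [8, 9] and in quantitative group testing [10]. Further credit accompanies the lemmas. No outside result is used beyond elementary inequalities.

Section 2 defines the bounds. Section 3 treats fair coins, and Section 4 reduces the general case to them. The theorem is proved in Section 5 and illustrated in Section 6. As in [6], the asymptotic formulas describe the bounds $N^*$ and $N_\gamma$. We do not claim that shorter designs are impossible.

## 2 The search problem and the existence bounds

### 2.1 Separating designs

Let $t\ge1$, $n\ge 2t+2$, $1\le s<n$ and $0<\gamma<1$. A *target* $T$ is a set of $t$ factors, and a *test* $X$ is a set of $s$ factors. There are $M=\binom nt$ targets.

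**Definition 2.1.** A test $X$ *separates* targets $T$ and $T'$ if $|X\cap T|\ne|X\cap T'|$. A *design* of length $N$ is a list of $N$ tests. It *identifies* $T$ if every other target is separated from $T$ by one of its tests.

**Definition 2.2.** A design is *strongly separating* if it identifies all targets, and *$\gamma$-separating* if it identifies at least $(1-\gamma)M$ of them.

### 2.2 Random designs

Let $X$ be a uniformly random test. For targets with $|T\setminus T'|=d$ put

$$
p_d=\Pr\{|X\cap T|=|X\cap T'|\}=\Pr\{|X\cap(T\setminus T')|=|X\cap(T'\setminus T)|\}.
$$

By symmetry this depends on the pair only through $d$. The number $\binom ns p_d$ is the Rényi coefficient of the pair. We have $p_d<1$ for $d\ge1$: exchanging a factor of $T\setminus T'$ inside a test for a factor of $T'\setminus T$ outside it changes $|X\cap T|-|X\cap T'|$ by 2.

For each $T$ there are $m_d=\binom td\binom{n-t}d$ targets $T'$ with $|T\setminus T'|=d$. Hence the expected number of other targets that $k$ independent random tests fail to separate from $T$ is

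$$
S(k)=\sum_{d=1}^t m_d\,p_d^{\,k}.
$$

Define

$$
N^*=\min\{k\ge1:\ S(k)\le 2/M\},\qquad N_\gamma=\min\{k\ge1:\ S(k)<\gamma\}.\tag{1}
$$

The sum of the $k$th powers of the non-separation probabilities over all ordered pairs of distinct targets is $MS(k)$. So (1) gives exactly the quantities defined in formulas (4) and (7) of [6]. Their meaning is explained by the following standard statement [4, 5, 6], which is not needed for the asymptotics.

**Theorem 2.1.** *There exist a strongly separating design of length $N^*$ and a $\gamma$-separating design of length $N_\gamma$.*

*Proof.* After $N^*$ random tests, the number $Z$ of unseparated unordered pairs has mean $MS(N^*)/2\le1$. With positive probability all the tests coincide. In that case $M\ge t+3$ targets share at most $t+1$ outcomes, so $Z\ge2$. Therefore $Z=0$ also has positive probability. After $N_\gamma$ random tests, the mean number of unidentified targets is at most $MS(N_\gamma)<\gamma M$. ∎

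## 3 Example: fair coins

If two players toss $d$ fair coins each, they obtain the same number of heads with probability

$$
c_d=4^{-d}\binom{2d}{d}=\prod_{j=1}^d\Bigl(1-\frac1{2j}\Bigr),\qquad c_0=1.
$$

**Lemma 3.1.** *(a) The sequence $c_d^{1/d}$, $d\ge1$, is increasing. (b) For all $d\ge0$ we have $c_d\le 4^{-d/(d+1)}$.*

*Proof.* (a) The number $c_d^{1/d}$ is the geometric mean of the first $d$ terms of an increasing sequence.

(b) Since $\sum_{j=1}^d\frac1{j(j+1)}=\frac d{d+1}$, it suffices to check that $1-\frac1{2j}\le4^{-1/(j(j+1))}$. For $j=1$ this is an equality. For $j\ge2$, using $\ln4<\frac32$, we get

$$
4^{-1/(j(j+1))}\ge1-\frac{\ln4}{j(j+1)}\ge1-\frac1{2j}.\qquad∎
$$

Part (a) is known; a Fourier proof is given in [9, Lemma 2.12]. Part (b) is stated in another form, without proof, in [6, Section 5].

## 4 General case

Let the coins now show heads with probability $\rho\in(0,1)$, and denote the probability of a tie by $q_d=q_d(\rho)$. In particular $q_1=\rho^2+(1-\rho)^2$. Put $b=4\rho(1-\rho)\in(0,1]$.

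**Lemma 4.1.** *For all $d\ge1$,*

$$
\text{(a)}\quad q_d\le q_1^{\,2d/(d+1)},\qquad\qquad\text{(b)}\quad c_d\le q_d\le c_d/b .
$$

*Proof.* Count a head as 1 and a tail as 0. The difference of two biased coins equals $1$ and $-1$ with probability $b/4$ each, and $0$ otherwise. The same distribution arises if with probability $b$ we take the difference of two fair coins, and otherwise take $0$. Doing this independently for the $d$ pairs of coins gives

$$
q_d=\mathrm E\,c_J,\qquad J\sim\mathrm{Binomial}(d,b).\tag{2}
$$

(a) Since $J\le d$, Lemma 3.1(b) gives $c_J\le(2^{-J})^{2/(d+1)}$. The exponent $2/(d+1)$ is at most 1, so by Jensen's inequality

$$
q_d\le\bigl(\mathrm E\,2^{-J}\bigr)^{2/(d+1)}=(1-b/2)^{2d/(d+1)}=q_1^{\,2d/(d+1)}.
$$

(b) The sequence $c_j$ decreases. The sequence $(j+1)c_j$ does not decrease, because its successive ratios are $(j+1)(2j-1)/(2j^2)\ge1$. Hence $c_d\le c_J\le c_d\,\frac{d+1}{J+1}$. Take expectations and note that

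$$
\mathrm E\,\frac{d+1}{J+1}=\sum_{j=0}^d\binom{d+1}{j+1}b^j(1-b)^{d-j}\le\frac1b.\qquad∎
$$

The simulation behind (2) is the familiar lazy-walk device. The identity also follows by expanding a known integral formula for $q_d$, quoted in [11, Section 4]. The inequality $q_d\ge c_d$ is known as well; see [9, Proposition 3.8], where it is credited to Polyanskiy. We know of no earlier source for part (a), which is the main step of the proof.

## 5 Asymptotic bounds

Let $t=t(n)\ge1$ and $s=s(n)$, and assume that

$$
n\to\infty,\qquad\frac{\log t}{\log n}\to0,\qquad\frac sn\to\lambda\in(0,1).\tag{3}
$$

This includes the regime $t=o(\log n)$ of [6].

**Theorem 5.1.** *Let (3) hold and let $\gamma\in(0,1)$ be fixed. Then*

$$
N^*\sim g_\lambda\,(t+1)\log n,\qquad g_\lambda=\frac1{-\log(\lambda^2+(1-\lambda)^2)}.\tag{4}
$$

*The least value of $g_\lambda$ is $1$, attained only at $\lambda=\frac12$. If $\lambda=\frac12$, then also*

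$$
N_\gamma\sim\frac{t\log n}{-\log c_t}=\frac{t\log n}{2t-\log(2t)!+2\log t!}.\tag{5}
$$

*Proof.* Take $\rho=s/n$ in Section 4 and put $h_d=-\log p_d$. All estimates below are uniform in $1\le d\le t$.

*Step 1: from tests to coins.* Let $U$ be the symmetric difference of two targets, $|U|=2d$, and let $V\subseteq U$, $|V|=j$. Writing $(a)_j=a(a-1)\cdots(a-j+1)$, we have

$$
\Pr\{X\cap U=V\}=\frac{(s)_j\,(n-s)_{2d-j}}{(n)_{2d}}=\rho^j(1-\rho)^{2d-j}\bigl(1+O(t^2/n)\bigr).
$$

Indeed, each of the $4d$ factors in the fraction is $s$, $n-s$ or $n$ multiplied by $1+O(t/n)$, and $t^2=o(n)$. Summing over the sets $V$ that produce a tie gives $p_d\sim q_d$. By Lemma 4.1(a), $-\log q_d\ge-\log q_1\to1/g_\lambda>0$. Hence

$$
h_d\sim-\log q_d.\tag{6}
$$

*Step 2: from the sum to its largest term.* Let $(N,\varepsilon)$ be either $(N^*,2/M)$ or $(N_\gamma,\gamma)$. If $S(k)\le\varepsilon$, then every term of $S(k)$ is at most $\varepsilon$. If every term is less than $\varepsilon/t$, then $S(k)<\varepsilon$. Therefore

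$$
\max_d\frac{\log(m_d/\varepsilon)}{h_d}\ \le\ N\ \le\ 1+\max_d\frac{\log(t\,m_d/\varepsilon)}{h_d}.
$$

The inequalities $(n/t-1)^d\le m_d\le(nt)^d$ and $(n/t)^t\le M\le n^t$, together with (3), give $\log m_d\sim d\log n$ and $\log M\sim t\log n$. Thus both numerators are equivalent to $(t+d)\log n$ in the first case, and to $d\log n$ in the second. Both maxima tend to infinity because $h_1$ is bounded. Using (6), we obtain

$$
N^*\sim\log n\cdot\max_{1\le d\le t}\frac{t+d}{-\log q_d},\qquad
N_\gamma\sim\log n\cdot\max_{1\le d\le t}\frac{d}{-\log q_d}.\tag{7}
$$

*Step 3: the two maxima.* By Lemma 4.1(a) and the identity $2d(t+1)-(t+d)(d+1)=(d-1)(t-d)\ge0$,

$$
\frac{t+d}{-\log q_d}\le\frac{(t+d)(d+1)}{2d\,(-\log q_1)}\le\frac{t+1}{-\log q_1}.
$$

So the first maximum is attained at $d=1$, which proves (4). The statement on $g_\lambda$ follows from $\lambda^2+(1-\lambda)^2=\frac12+2(\lambda-\frac12)^2$.

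If $\lambda=\frac12$, then $b\to1$. Since $c_d\le\frac12$, Lemma 4.1(b) gives $-\log q_d\sim-\log c_d$. By Lemma 3.1(a), the ratio $d/(-\log c_d)$ is largest at $d=t$. This proves (5). ∎

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, for every $\lambda\in(0,1)$,*

$$
N_\gamma\ge(1+o(1))\,\frac{t\log n}{-\log c_t}.
$$

*Thus $\lambda=\frac12$ asymptotically minimizes $N_\gamma$ as well as $N^*$.*

*Proof.* Take $d=t$ in (7) and use $q_t\ge c_t$. ∎

The asymptotic equivalences in Corollary 5.1 of [6] also follow. Apart from rounding, they differ from (4) and (5) by terms of order $1+\log t!=o(t\log n)$ in the numerators.

## 6 Numerical illustration

Table 1 lists the quantities maximized in (7) for $t=5$ and $\rho=\frac12$, when $q_d=c_d$.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c_d$ | 1/2 | 3/8 | 5/16 | 35/128 | 63/256 |
| $(5+d)/(-\log c_d)$ | **6.00** | 4.95 | 4.77 | 4.81 | 4.94 |
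| $d/(-\log c_d)$ | 1.00 | 1.41 | 1.79 | 2.14 | **2.47** |

Table 1. The two ratios in (7), with their maxima in bold.

The first ratio is not monotone in $d$, which is why Step 3 compares every term directly with the term $d=1$.
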